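\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}

\title{Optimal Rigidity of Spiked Tensor Contractions\\ over All Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
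\maketitle

\begin{abstract}
We study the block contraction matrix of an asymmetric spiked tensor of order $d\ge3$ and total dimension $N$, when the contraction vectors may depend on the noise in an arbitrary way. If the noise has finite variance, the spectral distribution converges to the Gaussian limit simultaneously for all contraction vectors. No stationarity or spectral gap hypothesis is needed.

Our main result determines exactly how far the choice of vectors can move the spectrum. At every point of the bulk, the largest deviation of the eigenvalue counting function over all contraction vectors is
\[
\Big(\frac1{2\pi}+o(1)\Big)\sqrt N\log N .
\]
The constant does not depend on the order, the aspect ratios, the signal or the bulk point. The result holds for Gaussian noise and for every noise law with a finite fourth moment and a Gaussian component, however small. For smooth spectral statistics, a finite fourth moment alone makes the deviation $o(\sqrt N\log N)$, and no lower moment suffices for all $d$.

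The proof uses one- and two-resolvent laws that hold at $e^{CN\log N}$ directions at once. They identify the counting function with a logarithmically correlated field on a product of high-dimensional spheres.
\end{abstract}

\tableofcontents

\section{Introduction}

Spiked tensor models are a basic setting for recovering low-rank structure from noisy arrays \cite{MR}. Goulart et al.\ \cite{GCC} and Seddik et al.\ \cite{SGC} analyzed them by contracting the tensor along its estimated singular vectors and studying the spectrum of the resulting matrix. Xiang and Zhang \cite{XZ} took up this program for noise with a finite fourth moment.

All three papers meet the same obstacle: the contraction vectors are functions of the noise. They treat it by differentiating the stationarity equations along critical points that are assumed to stay away from the bulk. This leaves the underlying question open. How far can dependence between the vectors and the noise move the spectrum? We answer this question, with the exact constant.

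Fix $d\ge3$, let $N=n_1+\dots+n_d$, and assume that each ratio $c_i=n_i/N$ has a positive limit. The model is
\begin{equation}\label{model}
\mathbf T=\beta\,x^1\otimes\dots\otimes x^d+N^{-1/2}\mathbf W ,
\end{equation}
where $\mathbf W\in\mathbb R^{n_1\times\dots\times n_d}$ has i.i.d.\ entries with a fixed law of mean zero and variance one. The signal is arbitrary and may depend on $N$.

Let $\cS=\mathbb S^{n_1-1}\times\dots\times\mathbb S^{n_d-1}$. For $u=(u^1,\dots,u^d)\in\cS$, the symmetric $N\times N$ matrix $\Phi_d(\mathbf T,u)$ has zero diagonal blocks, and its $(i,j)$ block is the contraction of $\mathbf T$ with all $u^k$, $k\ne i,j$. The best rank-one approximation of $\mathbf T$ maximizes $\mathbf T(u^1,\dots,u^d)$ over $\cS$, and $\Phi_d(\mathbf T,u)$ is the Euclidean Hessian of this objective.

The reference law $\nu_N$ is the probability measure with Stieltjes transform $\sum_ig_i$, where $(g_i)$ is the unique solution of
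\begin{equation}\label{dyson}
-\frac{c_i}{g_i(z)}=z+\sum_{j\ne i}g_j(z),\qquad \Im g_i(z)>0\quad\text{for }\Im z>0;
\end{equation}
see \cite[Theorem 2.1]{LWY}. We write $\nu$ for the same measure at the limiting ratios. Our main object is the counting error
\[
D_u(x)=\#\{\text{eigenvalues of }\Phi_d(\mathbf T,u)\text{ in }(-\infty,x]\}-N\nu_N((-\infty,x]).
\]

\subsection{Main Contributions}

A supremum over $u$ covers every estimator, every iterate of every algorithm, and every critical point. We prove three results about such suprema.

First, the spectral distribution of $\Phi_d(\mathbf T,u)$ converges to $\nu$ almost surely, uniformly in $u$, under finite variance (Theorem~\ref{thm:law}). This removes the branch hypotheses from the spectral limit theorems of \cite{SGC,XZ} and lowers the moment condition of \cite{XZ} from four to two.

Second, under a finite fourth moment, smooth spectral statistics stay within $o(\sqrt N\log N)$ of their Gaussian means, uniformly in $u$ (Theorem~\ref{thm:smooth}). This fails for tail exponents below $4-2/d$ (Proposition~\ref{prop:tails}).

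Third, suppose that the noise also has a Gaussian component. Our main result (Theorem~\ref{thm:main}) states that for every bulk interval $I$,
\begin{equation}\label{headline}
\frac1{\sqrt N\log N}\,\sup_{u\in\cS}\,\sup_{x\in I}|D_u(x)|\ \xrightarrow{\ \PP\ }\ \frac1{2\pi}.
\end{equation}
This value is attained, with either sign, at each fixed $x\in I$. So every contraction has asymptotically the predicted number of eigenvalues in every subinterval of $I$ much longer than $N^{-1/2}\log N$, and some contractions displace their eigenvalues by a distance of exactly that order.

\subsection{Related work}

For deterministic $u$, the limit $\nu$ was found in \cite{SGC} for Gaussian noise. Liu et al.\ \cite{LWY} proved an entrywise law and a central limit theorem for subexponential noise. They showed that analytic spectral statistics fluctuate at order one. Symmetric tensors are treated in \cite{GCC,AG}. The results of \cite{GCC,SGC,XZ} for noise-dependent vectors concern selected critical points and the global scale. For Gaussian noise, the qualitative uniform law also follows from concentration and a net. We know of no earlier result that gives even the order of magnitude in \eqref{headline}.

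For a single random matrix, the largest deviation of the counting function has order $\log N$. Claeys et al.\ \cite{CFLW} found the sharp constant for unitary invariant ensembles, and Bourgade et al.\ \cite{BLZ} found it in the bulk of Wigner matrices. Logarithmic correlations along a one-parameter family of matrices are studied in \cite{BF}. In our problem the parameter space has dimension of order $N$. The maximum is therefore governed by events of probability $e^{-cN\log N}$, which lie far outside the range of the usual local laws.

Several of our techniques come from earlier work. The method of characteristics is used for one resolvent in \cite{HL}, for two resolvents in \cite{CES}, and for log-determinants in \cite{CL}. Working with a fixed Gaussian component goes back to Johansson \cite{J}. The lower bound combines Gaussian comparison through a smoothed maximum \cite{C} with a tree of finitely many levels \cite{K}. The idea of freezing the large coordinates of a unit vector is due to Sawhney and Sellke \cite{SS}. The separation of light and heavy terms follows Kahn and Szemer\'edi \cite{FKS}.

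\subsection{Organization}

Section~\ref{sec:prelim} collects tools and Section~\ref{sec:assume} states the assumptions. Section~\ref{sec:results} contains the results, and Section~\ref{sec:rank} extends them to higher rank. Section~\ref{sec:sketch} outlines the main proofs and Section~\ref{sec:end} concludes. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Notions}

Throughout, $L=\log N$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_p$ for Schatten norms, and $\|\cdot\|_F=\|\cdot\|_2$. Absolute values of vectors and matrices, and inequalities between them, are entrywise. The notation $A\lesssim B$ means $A\le CB$ with $C$ independent of $N$ and of the contraction vectors. The matrix $P_i$ projects onto the $i$th block of $\mathbb R^N$. The tensor $\mathbf G$ has i.i.d.\ standard Gaussian entries.

\subsection{Tensor contraction operator}

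For a tensor $\mathbf Y$ with indices $\alpha=(\alpha_1,\dots,\alpha_d)$, put
\[
M_{\mathbf Y}(u)=N^{-1/2}\Phi_d(\mathbf Y,u)=\sum_\alpha Y_\alpha E_\alpha(u),\qquad
E_\alpha(u)=\frac1{\sqrt N}\sum_{i\ne j}\Big(\prod_{k\ne i,j}u^k_{\alpha_k}\Big)e_{\alpha_i}e_{\alpha_j}^\top .
\]
Here $e_{\alpha_i}$ is a basis vector of block $i$. Whenever all $\|u^k\|\le1$, direct summation gives
\begin{equation}\label{Ebounds}
\|E_\alpha(u)\|_F^2\lesssim \frac1N,\qquad \sum_\alpha\|E_\alpha(u)\|_F^2\lesssim N,\qquad
\sum_\alpha|\Tr E_\alpha(u)A|^2\lesssim\frac{\|A\|_F^2}N .
\end{equation}
For $u,v\in\cS$, let $S^{uv}$ be the $d\times d$ matrix with zero diagonal and off-diagonal entries $S^{uv}_{ij}=\prod_{k\ne i,j}\langle u^k,v^k\rangle$. Let $S=S^{uu}=\one\one^\top-I$.

\begin{lemma}\label{lem:cov}
For $u,v\in\cS$ and complex matrices $A,B$,
\begin{equation}\label{cov1}
\sum_\alpha\Tr\big(E_\alpha(u)AE_\alpha(v)B\big)=\frac1N\sum_{i,j}S^{uv}_{ij}\Tr(P_jA)\Tr(P_iB)+O(\|A\|\|B\|).
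\end{equation}
If $A$ and $B$ are symmetric, then
\begin{equation}\label{cov2}
\sum_\alpha\Tr(E_\alpha(u)A)\Tr(E_\alpha(v)B)=\frac2N\sum_{i,j}S^{uv}_{ij}\Tr(P_iAP_jB)+O\Big(\frac{\|A\|\|B\|}N\Big).
\end{equation}
\end{lemma}

\begin{proof}
Take the term $(i,j)$ of $E_\alpha(u)$ and the term $(k,l)$ of $E_\alpha(v)$. Each index $\alpha_m$ then occurs exactly twice. The sum over $\alpha$ therefore factorizes into traces and bilinear forms in unit vectors, built from blocks of $A$, $B$ and their transposes. Only a trace can contribute a factor $N$. In \eqref{cov1} there are two traces only if $(k,l)=(j,i)$. In \eqref{cov2} there is a trace only if $\{k,l\}=\{i,j\}$. These cases give the main terms.
\end{proof}

The \emph{grid} is the set of $u$ with all $\|u^k\|\le1$ and all coordinates in $N^{-C_d}\mathbb Z$, for a large integer $C_d$. It has at most $e^{CNL}$ points. If $\max|Y_\alpha|\le N^d$, then rounding $u$ toward zero onto the grid changes $M_{\mathbf Y}(u)$ by at most $N^{-10}$ in $\|\cdot\|_1$. For i.i.d.\ entries of finite variance this condition holds with probability tending to one.

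\subsection{Concentration and replacement}

\begin{lemma}\label{lem:conc}
Let $U_\alpha$ be independent, with $|U_\alpha|\le2K$, $K\ge1$ and $\E U_\alpha^4\lesssim1$. Let $f$ be a $C^2$ function with $\sum_\alpha(\partial_\alpha f)^2\le\sigma^2$ and $|\partial_\alpha^2f|\le h_\alpha$. If $\lambda>0$ and $\lambda K^2\max h_\alpha\lesssim1$, then with probability at least $1-2e^{-\ell}$,
\[
|f(U)-\E f(U)|\lesssim \frac\ell\lambda+\lambda\Big(K^2\sigma^2+\sum_\alpha h_\alpha^2\Big).
\]
If also $\lambda K\max_\alpha\sup|\partial_\alpha f|\lesssim1$, then $K^2\sigma^2$ can be replaced by $\sigma^2$.
\end{lemma}

\begin{proof}
We use tensorization of entropy and Herbst's argument \cite[Chapter 6]{BLM}. It suffices to show, for a function $\varphi$ of one coordinate $U$ with $|\varphi''|\le h$ and for $|s|\le\lambda$, that
\[
\Ent(e^{s\varphi})\lesssim s^2\,\E\big[(K^2\varphi'(U)^2+h^2)e^{s\varphi}\big],
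\]
with $K^2$ omitted in the second case.

If $|\varphi'(0)|\ge4Kh$, then $|\varphi'|$ varies by a factor at most $3$ on $[-2K,2K]$. The claim then follows from Hoeffding's bound $\Ent(e^{s\varphi})\le s^2(\osc\varphi)^2\E e^{s\varphi}/8$.

Otherwise $|s|\osc\varphi\lesssim1$. This also holds always in the second case. Then $e^{s\varphi}$ is comparable to its supremum, and we use
\begin{gather*}
\Ent(e^{s\varphi})\le\operatorname{Cov}(s\varphi,e^{s\varphi})\le s^2\Var(\varphi)\sup e^{s\varphi},\\
\Var\varphi\lesssim\varphi'(0)^2+h^2\lesssim\E\varphi'(U)^2+h^2.\qedhere
\end{gather*}
\end{proof}

We also use four standard facts.
\begin{itemize}
\item[(P1)] \emph{Lindeberg replacement.} Let $U_\alpha$ be independent and centered, with bounded third absolute moments. Suppose $|\partial_\alpha^kf|\lesssim b_\alpha^k$ for $k=2,3$. Replacing any subfamily by standard Gaussians changes $\E f$ by $O(\sum_\alpha|\E U_\alpha^2-1|b_\alpha^2+\sum_\alpha b_\alpha^3)$.
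\item[(P2)] \emph{Yurinskii's form of Bernstein's inequality.} If $A_\alpha$ are independent vectors in a normed space with $\|A_\alpha\|\le b$, then $\|\sum A_\alpha\|$ exceeds its mean by $s$ with probability at most $\exp(-c\min\{s^2/\sum\E\|A_\alpha\|^2,\,s/b\})$.
\item[(P3)] \emph{Self-bounding functions} \cite[Theorem 6.12]{BLM}. If $Z=\sup_y\sum_\alpha f_{y,\alpha}(U_\alpha)$ with independent $U_\alpha$ and $0\le f_{y,\alpha}\le b$, then $\PP(Z\ge2\E Z+s)\le e^{-cs/b}$.
\item[(P4)] A continuous real martingale with $X_0=0$ satisfies $\PP(\sup|X|\ge s,\ \langle X\rangle\le\sigma^2)\le2e^{-s^2/2\sigma^2}$.
\end{itemize}

\section{Bulk intervals and noise assumptions}\label{sec:assume}

The following assumptions are used only for Theorem~\ref{thm:main} and its corollaries.

\begin{assumption}[Bulk interval]\label{as:bulk}
The interval $I$ is compact, and there is $c>0$ such that $\Im g_i(x+\mathrm i\eta)\ge c$ for all $i$, all $x\in I$, all $0<\eta\le1$ and all large $N$.
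\end{assumption}

\begin{assumption}[Gaussian component]\label{as:noise}
For some fixed $a\in(0,1]$ we have $\mathbf W=\sqrt{1-a}\,\mathbf Y+\sqrt a\,\mathbf G$. Here $\mathbf Y$ is independent of $\mathbf G$ and has i.i.d.\ entries with mean zero, variance one and a finite fourth moment.
\end{assumption}

\begin{remark}[Scope of the assumptions]
Assumption~\ref{as:bulk} concerns only the deterministic equation \eqref{dyson}. It says that the $d$ block densities are bounded below on $I$. If all $n_i$ are equal, then the $g_i$ coincide and $\nu_N$ is the semicircle law of radius $2\sqrt{(d-1)/d}$. Every compact interval in the interior of its support then qualifies. Assumption~\ref{as:noise} allows skewed and heavy-tailed laws. Neither assumption involves the optimization landscape.
\end{remark}

\section{The spectrum of all contractions}\label{sec:results}

\subsection{The limiting spectral measure}

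\begin{theorem}\label{thm:law}
In the model \eqref{model}, with no further moment assumption, every bounded continuous $f$ satisfies
\[
\sup_{u\in\cS}\Big|\frac1N\Tr f(\Phi_d(\mathbf T,u))-\int f\,d\nu\Big|\xrightarrow{\ \mathrm{a.s.}\ }0 .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:law}. \end{proof}

\subsection{Smooth statistics and the fourth moment}

We need statistics of two contractions at once. We identify a pair $A=(A_1,A_2)$ of real symmetric $N\times N$ matrices with $A_1\oplus A_2$.

\begin{definition}
A real function $F$ of such pairs is \emph{regular}, with constant $C$, if:
\begin{itemize}
\item[(F1)] $|F(A+E)-F(A)|\le C\rank E$;
\item[(F2)] $|D^kF(A)[E_1,\dots,E_k]|\le C\prod_j\|E_j\|_{p_j}$ whenever $1\le k\le4$ and $\sum_j1/p_j=1$;
\item[(F3)] $F(OA_1O^\top,OA_2O^\top)=F(A_1,A_2)$ for every block-diagonal orthogonal $O$.
\end{itemize}
\end{definition}

If $f'\in C_c^\infty$, then $\Tr f(A_1)$ is regular, by interlacing, Fourier inversion and Duhamel's formula. Next let $Z=\sum z_iP_i$ with all $\Im z_i\ge c$, and let $Q_k=(A_k-Z)^{-1}$. Then $\Im\Tr\log(A_1-Z)$ is regular, and so are the real and imaginary parts of
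\begin{equation}\label{examples}
\Tr(P_iQ_1),\qquad \Tr(P_iQ_1P_jQ_2),\qquad\Tr(P_iQ_1P_j\overline{Q_2}).
\end{equation}
Indeed, (F2) is H\"older's inequality. For (F1), adding $sww^\top$ changes the resolvent by a rank-one matrix of bounded norm. It changes the imaginary part of the log-determinant by $\arg(1+sw^\top Q_1w)\in(-\pi,\pi)$.

\begin{theorem}\label{thm:smooth}
Let $\mathbf Y$ have i.i.d.\ entries with mean zero, variance one and a finite fourth moment. Let $\mathcal F_N$ be a family of polynomially many regular functions, with a common constant independent of $N$. Then
\[
\max_{F\in\mathcal F_N}\sup_{u,v\in\cS}\big|F(M_{\mathbf Y}(u),M_{\mathbf Y}(v))-\E F(M_{\mathbf G}(u),M_{\mathbf G}(v))\big|=o_{\PP}(\sqrt N\log N).
\]
\end{theorem}

\begin{proposition}\label{prop:tails}
Let $\mathbf W=\sqrt{1-a}\,\mathbf Y+\sqrt a\,\mathbf G$ with $0\le a<1$ and $\mathbf Y$ independent of $\mathbf G$. Suppose that the $Y_\alpha$ are i.i.d.\ and symmetric, with variance one and $\PP(|Y_\alpha|>s)\asymp s^{-p}$ as $s\to\infty$, where $2<p<4-2/d$. Then there is $\delta>0$ such that, with probability tending to one, some $M_{\mathbf W}(u)$ has at least $N^{1/2+\delta}$ eigenvalues above $N^\delta$.
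\end{proposition}

Both results are proved in Appendix~\ref{app:smooth}. A smooth step function placed beyond the Gaussian spectrum detects the eigenvalues in Proposition~\ref{prop:tails}. Hence four is the smallest moment exponent for which Theorem~\ref{thm:smooth} holds at every order.

\subsection{Optimal rigidity}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:bulk} and~\ref{as:noise}, for every fixed $x_0\in I$, each of
\[
\sup_{u\in\cS}D_u(x_0),\qquad-\inf_{u\in\cS}D_u(x_0),\qquad\sup_{u\in\cS}\sup_{x\in I}|D_u(x)|
\]
equals $\big(\frac1{2\pi}+o_{\PP}(1)\big)\sqrt N\log N$.
\end{theorem}

The proof is outlined in Section~\ref{sec:sketch} and given in Appendix~\ref{app:main}. One consequence concerns all stationary points with value in $I$ at once.

\begin{corollary}
Under the same assumptions, fix $\varepsilon>0$. With probability tending to one, at every stationary point of $\mathbf T(u^1,\dots,u^d)$ on $\cS$ with value $\lambda\in I$, the number of positive Hessian eigenvalues is within $(\frac1{2\pi}+\varepsilon)\sqrt N\log N$ of $N\nu_N((\lambda,\infty))$.
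\end{corollary}
\begin{proof}
The Hessian on $\cS$ is the compression of $\Phi_d(\mathbf T,u)-\lambda I$ to a subspace of codimension $d$. Apply interlacing and Theorem~\ref{thm:main}.
\end{proof}

\subsection{Cubic third-order tensors}

\begin{corollary}
Let $\mathbf T$ be $n\times n\times n$ and let Assumption~\ref{as:noise} hold. For $|x|<2\sqrt{2/3}$, the largest excess over the semicircle count is
\[
\sup_{u\in\cS}D_u(x)=\Big(\frac{\sqrt3}{2\pi}+o_{\PP}(1)\Big)\sqrt n\log n .
\]
\end{corollary}
\begin{proof} Take $N=3n$ in Theorem~\ref{thm:main}. \end{proof}

\section{Extension to rank-$r$ spiked tensor models}\label{sec:rank}

The contraction $\Phi_d(x^1\otimes\dots\otimes x^d,u)$ has rank at most $d$. A sum of $r$ rank-one tensors therefore changes every eigenvalue count by at most $dr$. So Theorem~\ref{thm:law} holds for all signals of rank $o(N)$, and Theorem~\ref{thm:main} holds for all signals of rank $o(\sqrt N\log N)$. The components need not be orthogonal or of bounded strength. For the same reason, we take $\beta=0$ in all proofs.

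\section{Proof Sketch for Main Theorems}\label{sec:sketch}

\subsection{Proof Sketch of Theorem~\ref{thm:smooth}}

We split the noise at height $N^{1/4}$. Every contraction of the upper part is a matrix of small rank plus a matrix of small Frobenius norm. For the lower part, we condition on the entries that meet the large coordinates of $u$ and $v$. The other entries have small coefficients, so they can be averaged out uniformly. The averaged statistic depends on only $O(\sqrt N)$ parameters, and a second union bound finishes the proof.

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

\emph{Step 1: Martingale representation.} We generate the Gaussian component by Brownian motion and move the spectral parameter along a characteristic of \eqref{dyson}. Theorem~\ref{thm:smooth} controls the starting point. Up to $o(\sqrt NL)$, the error $D_u(x)$ is the terminal value of a martingale $X_u$.

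\emph{Step 2: Covariance.} A two-resolvent law shows that nearby directions satisfy
\[
\frac{d}{dt}\langle X_u,X_v\rangle\approx\frac1{\pi^2(1-t+\vartheta)},\qquad\vartheta\asymp\|u-v\|^2,
\]
until $1-t$ is about $N^{-1/2}$.

\emph{Step 3: The maximum.} The variance is thus about $L/(2\pi^2)$ and the correlation length is about $N^{-1/4}$. There are about $e^{NL/4}$ cells of this size. A union bound gives
\[
\sqrt{2\cdot\frac L{2\pi^2}\cdot\frac{NL}4}=\frac{\sqrt NL}{2\pi}.
\]
Comparison with a Gaussian tree embedded in $\cS$ gives the matching lower bound.

\section{Concluding Remarks}\label{sec:end}

Dependence between the contraction vectors and the noise never changes the limiting spectrum. Under Assumption~\ref{as:noise}, the most it can do in the bulk is move $(1+o(1))\sqrt N\log N/(2\pi)$ eigenvalues across a given point.

Two extensions are not proved here. The first is to remove the Gaussian component from Theorem~\ref{thm:main}. The second is to include the spectral edges in the supremum over $x$. Our results also concern eigenvalue counts only. They do not locate individual outliers or determine the alignment of an estimator with the signal.

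\appendix

\section{Proof of Theorem~\ref{thm:law}}\label{app:law}

Since $\nu$ is a probability measure, it suffices to treat $f\in C_c^\infty$. A perturbation $E$ then changes $\Tr f$ by $O(\min\{\rank E,\|E\|_1\})$. Fix $\varepsilon\in(0,1)$. Write $\mathbf W=\mathbf U+\mathbf V$, where $U_\alpha$ is the centered version of $W_\alpha\one_{|W_\alpha|\le K}$. By taking the constant $K$ large, we can make $\sigma^2=\E V_\alpha^2$ as small as we wish in terms of $\varepsilon$.

\medskip\noindent\textbf{Step 1: The bounded part.}
Apply Lemma~\ref{lem:conc} to $\Tr f(M_{\mathbf U}(u))$, using \eqref{Ebounds}, with $\lambda=N^{3/4}$ and $\ell=CNL$. Outside an event of probability $e^{-N}$, this statistic is within $O_K(N^{3/4})$ of its mean on the whole grid, and hence on $\cS$. By (P1), the mean equals $\E\Tr f(M_{\mathbf G}(u))+O(N\sigma)+O_K(\sqrt N)$. The Gaussian mean does not depend on $u\in\cS$. It equals $N\int f\,d\nu+o(N)$ by the limit theorem of \cite{SGC} for deterministic vectors.

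\medskip\noindent\textbf{Step 2: The remainder.}
It is enough to treat the block $(1,2)$ of $M_{\mathbf V}(u)$. Round each $|u^k_b|$ up to the nearest number $\bar u^k_b=2^j/\sqrt N$ with integer $j\ge0$. Then $\|\bar u^k\|^2\le5$. The exponents $j$ sum to $O(N)$, so there are at most $e^{CN}$ envelopes $\bar u$.

Fix $\bar u$. Call $\alpha$ heavy if $|V_\alpha|\prod_{k\ge3}\bar u^k_{\alpha_k}>\varepsilon\sqrt N$. The expected number of heavy indices is $O(N\sigma^2/\varepsilon^2)$. So there are at most $\varepsilon N$ of them, except with probability $(C\sigma^2/\varepsilon^3)^{\varepsilon N}$. They contribute a matrix of rank at most $\varepsilon N$.

The other indices contribute a matrix that is multilinear in $u$. Its nuclear norm on the box $|u|\le\bar u$ is largest at one of at most $2^N$ vertices. At a vertex, the expected nuclear norm is $O(N\sigma+N\sigma^2/\varepsilon)$. The first term bounds the centered part through $\|\cdot\|_1\le\sqrt N\|\cdot\|_F$, and the second bounds the mean entrywise. For $\sigma\le\varepsilon$, (P2) shows that the nuclear norm is at most $C_1\varepsilon N$, except with probability $e^{-cC_1N}$.

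Take $C_1$ large and then $\sigma$ small. A union bound over envelopes and vertices gives
\[
\sup_u|\Tr f(M_{\mathbf W}(u))-\Tr f(M_{\mathbf U}(u))|\lesssim\varepsilon N
\]
outside an event of probability $e^{-N}$. The Borel--Cantelli lemma completes the proof. \qed

\section{Proofs of Theorem~\ref{thm:smooth} and Proposition~\ref{prop:tails}}\label{app:smooth}

\subsection{Contractions of the large entries}

Put $q(B)=(\sum_{b,b'}\min\{1,B_{bb'}^2\})^{1/2}$. This functional satisfies the triangle inequality.

\begin{lemma}\label{lem:heavy}
Let $\mathbf V$ have i.i.d.\ centered entries, with $\E V_\alpha^4\lesssim1$ and $\sigma^2=\E V_\alpha^2=o(N^{-1/2})$. Then the maximum of $q(M_{\mathbf V}(u))^2$ over the grid is $o_{\PP}(\sqrt NL)$.
\end{lemma}

\begin{proof}
Consider the block $(1,2)$ and fix $\varepsilon\in(0,1)$. Set
\[
R_\alpha=|V_\alpha|/\sqrt N,\qquad w_\alpha=\prod_{k\ge3}|u^k_{\alpha_k}|,\qquad m_\alpha=\max\Big\{N^{-1/2},\ \min_{k\ge3}|u^k_{\alpha_k}|\Big\}.
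\]
Call $\alpha$ light if $R_\alpha w_\alpha\le\varepsilon m_\alpha$, and heavy otherwise.

\emph{Light terms.} Let $B^{(j)}$ collect the light terms with $2^{-j-1}<m_\alpha\le2^{-j}$, where $1\le 2^j\le\sqrt N$. It depends on $u$ through $O(4^j)$ coordinates. So there are at most $e^{C4^jL}$ cases to consider.

In each case the entries of $B^{(j)}$ are independent. Each entry $\xi$ is a sum of independent terms bounded by $b=\varepsilon2^{-j}$. Before truncation these terms are centered, with total variance $s^2=\sigma^2\mu_j/N$, where $\sum_j\mu_j\le1$. Hence $|\E\xi|\le2s^2/b$, and $s\le b$ for large $N$. It follows that $\E e^{\pm2\xi/b}\le1+Cs^2/b^2$, and therefore $\E\xi^2e^{|\xi|/b}\lesssim s^2$. Since $\min\{1,\xi^2\}\le\min\{|\xi|,\xi^2\}$, we obtain
\[
\E\exp\big(\min\{1,\xi^2\}/b\big)\le1+Cs^2/b .
\]
By Markov's inequality and a union bound, with probability tending to one,
\[
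q(B^{(j)})^2\lesssim N\sigma^2\mu_j+\varepsilon2^jL\qquad\text{for all $j$ and $u$.}
\]
Summing square roots over the $O(L)$ levels gives $q(\sum_jB^{(j)})^2\lesssim N\sigma^2L+\varepsilon\sqrt NL$.

\emph{Heavy terms.} Their contribution to $q^2$ is at most $\sum_{\alpha\text{ heavy}}\min\{1,R_\alpha w_\alpha\}$. We show that this is $O_\varepsilon(\sqrt N)$ uniformly in $u$. Let $\delta=1/(16d)$.

First count the indices with $R_\alpha w_\alpha>N^{-\delta}$. The count can only grow if we raise every $|u^k_b|$ to at least $N^{-1/4+\delta}$. This leaves $\exp(CN^{1/2-2\delta}L)$ cases, and in each mode the fourth powers now sum to at most $2N^{4\delta}$. By Markov's inequality, the expected count in each case is $O(N^{4\delta(d-1)})=O(N^{1/4})$. By (P3) and a union bound, all the counts are $O(\sqrt N)$ with probability tending to one.

For the other heavy terms, we may assume by symmetry that the minimum in $m_\alpha$ is attained at $k=3$. Then $R_\alpha w'_\alpha>\varepsilon$, where
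\[
w'_\alpha=\prod_{k\ge4}\max\{|u^k_{\alpha_k}|,N^{-1/4}\}.
\]
There are at most $e^{C\sqrt NL}$ arrays $w'$, and in each mode the fourth powers sum to at most $2$. For fixed $w'$, the sum of these terms is at most
\[
Z=\sup_{\|y\|\le1}\sum_\alpha\min\{N^{-\delta},|y_{\alpha_3}|R_\alpha w'_\alpha\}\,\one_{R_\alpha w'_\alpha>\varepsilon}.
\]
Let $Z_b=\sum_{\alpha:\alpha_3=b}R_\alpha w'_\alpha\one_{R_\alpha w'_\alpha>\varepsilon}$. Since $\sum_{\alpha:\alpha_3=b}\E(R_\alpha w'_\alpha)^4\lesssim1$, we have $\E Z_b\lesssim\varepsilon^{-3}$ and $\Var Z_b\lesssim\varepsilon^{-2}$. Thus $\E Z\le(\sum_b\E Z_b^2)^{1/2}\lesssim\varepsilon^{-3}\sqrt N$. By (P3), $Z\le2\E Z+\sqrt N$ except with probability $\exp(-cN^{1/2+\delta})$. This survives the union bound over $w'$.

Finally let $\varepsilon\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}

It suffices to treat pairs $w=(u,v)$ of grid points. Write $M(w)=M(u)\oplus M(v)$ and $b_\alpha=\|E_\alpha(u)\oplus E_\alpha(v)\|_F$. Fix $\varepsilon\in(0,1)$. Each use of Lemma~\ref{lem:conc} below has $\ell\ge\sqrt N$, so the union over $\mathcal F_N$ costs nothing.

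\medskip\noindent\textbf{Step 1: Splitting the noise.}
Let $K=N^{1/4}$, and let $\mathcal H$ be the $\sigma$-field generated by the variables $Y_\alpha\one_{|Y_\alpha|>K}$. Put $\mathbf V=\E[\mathbf Y\mid\mathcal H]$ and $\mathbf U=\mathbf Y-\mathbf V$. The finite fourth moment gives $\E V_\alpha^2=o(K^{-2})$, so Lemma~\ref{lem:heavy} applies. By that lemma and Chernoff's bound, the following hold with probability tending to one:
\begin{itemize}
\item $q(M_{\mathbf V}(w))^2\le\varepsilon\sqrt NL$ for all $w$;
\item each two-dimensional slice of $\mathbf Y$ has $O(N)$ entries of modulus above $K$.
\end{itemize}
From now on we condition on $\mathcal H$ and assume both.

The $U_\alpha$ are then independent and centered, with $|U_\alpha|\le2K$ and bounded fourth moments. Their variance is zero at the large entries of $\mathbf Y$ and $1+O(N^{-1/2})$ elsewhere. The slice bound and \eqref{Ebounds} give
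\begin{equation}\label{lind}
\sum_\alpha|\E U_\alpha^2-1|\,b_\alpha^2+\sum_\alpha b_\alpha^3\lesssim\sqrt N .
\end{equation}
So each use of (P1) below costs $O(\sqrt N)$. By (F2) and \eqref{Ebounds}, the function $\mathbf U\mapsto F(M_{\mathbf U}(w))$ has gradient of norm $O(1)$, and its $k$th derivative in $U_\alpha$ is $O(b_\alpha^k)$. These bounds persist if the matrix is compressed or shifted.

\medskip\noindent\textbf{Step 2: Removing $\mathbf V$.}
Let $B=B(w)$ consist of the entries of $M_{\mathbf V}(w)$ of modulus at most one. Then $\|B\|_F^2\le\varepsilon\sqrt NL$, and the remaining entries form a matrix of rank at most $\varepsilon\sqrt NL$. Split $B=B'+B''$ spectrally, with $\|B'\|\le\sqrt\varepsilon$ and $\|B''\|_1\le\sqrt{\varepsilon N}L$. By (F1) and (F2),
\[
F(M_{\mathbf Y}(w))=F(M_{\mathbf U}(w))+f(\mathbf U)+O(\sqrt{\varepsilon N}L),\qquad f(\mathbf U)=DF(M_{\mathbf U}(w))[B'].
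\]
We have $\sum_\alpha(\partial_\alpha f)^2\lesssim\|B\|_F^2/N\le\varepsilon L/K^2$, and $|\partial_\alpha^kf|\lesssim\sqrt\varepsilon\,b_\alpha^k$ for $k=2,3$. Apply Lemma~\ref{lem:conc} with $\lambda=\sqrt{N/\varepsilon}$ and $\ell=CNL$. It gives $|f-\E f|\lesssim\sqrt{\varepsilon N}L$ for all $w$.

By (P1), $\E f=\Tr(\Gamma B')+O(\sqrt N)$, where $\Gamma=\E\nabla F(M_{\mathbf G}(w))$ has bounded operator norm. By (F3), both components of $\Gamma$ commute with every block-diagonal orthogonal matrix that fixes all $u^i$ and $v^i$. Each component is therefore a linear combination of the $P_i$ plus a matrix of rank at most $2d$ and bounded norm. The diagonal blocks of $B$ vanish, so $|\Tr(\Gamma B)|\lesssim\|B\|_F$. Hence $|\Tr(\Gamma B')|\lesssim\|B\|_F+\|B''\|_1$, and
\begin{equation}\label{removeV}
\max_w|F(M_{\mathbf Y}(w))-F(M_{\mathbf U}(w))|\lesssim\sqrt{\varepsilon N}L .
\end{equation}

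\medskip\noindent\textbf{Step 3: Averaging the entries with small coefficients.}
Let $J\subset[N]$ be the set of coordinates at which $u$ or $v$ exceeds $\varepsilon/K$ in modulus. Then $|J|\lesssim\varepsilon^{-2}\sqrt N$. Let $w_J$ be $w$ with the coordinates outside $J$ set to zero. Let a tilde denote setting the rows and columns in $J$ to zero. By (F1), this operation changes $F$ by $O(|J|)$.

Call $\alpha$ \emph{free} if at least three of its coordinates lie outside $J$. The entries that are not free contribute exactly $\widetilde M_{\mathbf U}(w_J)$ to $\widetilde M_{\mathbf U}(w)$. A free index has $b_\alpha\lesssim\varepsilon/(K\sqrt N)$.

Apply the second part of Lemma~\ref{lem:conc} to the free entries, conditionally on the others, with $\lambda=\sqrt N/\varepsilon$ and $\ell=CNL$. Then apply (P1) to the free entries. Simultaneously for all $w$, we obtain
\begin{equation}\label{free}
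F(M_{\mathbf U}(w))=\E_{\mathbf G}F\big(\widetilde M_{\mathbf U}(w_J)+\Xi\big)+O(\varepsilon\sqrt NL)+O_\varepsilon(\sqrt N),
\end{equation}
where $\Xi=\widetilde M_{\mathbf G}(w)-\widetilde M_{\mathbf G}(w_J)$.

\medskip\noindent\textbf{Step 4: Averaging the remaining entries.}
In each block $i$, compress $\Xi$ further to the vectors that vanish on $J$ and are orthogonal to $u^i$ and $v^i$. This is a change of bounded rank. After it, different blocks $\{i,j\}$ test $\mathbf G$ against orthogonal tensors, so they are independent. In orthonormal bases, the entries of block $\{i,j\}$ are i.i.d.\ Gaussian pairs. Their covariance is $N^{-1}$ times the Gram matrix of
\[
\bigotimes_{k\ne i,j}u^k-\bigotimes_{k\ne i,j}u^k_J\qquad\text{and}\qquad\bigotimes_{k\ne i,j}v^k-\bigotimes_{k\ne i,j}v^k_J .
\]
Let $\Xi'$ be the pair of symmetric matrices, supported off $J$, whose off-diagonal blocks have independent Gaussian entry pairs with these covariances. Its compression has the same law as that of $\Xi$. So replacing $\Xi$ by $\Xi'$ in \eqref{free} costs $O(1)$.

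The function $\varphi(\mathbf U)=\E_{\Xi'}F(\widetilde M_{\mathbf U}(w_J)+\Xi')$ depends on $w$ only through $J$, $w_J$ and the Gram matrices. On the grid, the Gram matrices take polynomially many values. There are therefore at most $\exp(C\varepsilon^{-2}\sqrt NL)$ functions $\varphi$. Lemma~\ref{lem:conc} with $\lambda=\sqrt L$ shows that each is within $O_\varepsilon(\sqrt{NL})$ of its mean. By (P1) and (F1),
\[
\E\varphi=\E F(M_{\mathbf G}(w))+O_\varepsilon(\sqrt N).
\]
Together with \eqref{removeV} and \eqref{free}, this bounds the total error by $O(\sqrt{\varepsilon N}L)+O_\varepsilon(\sqrt{NL})$, with probability tending to one. Since $\varepsilon$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Proposition~\ref{prop:tails}}

Let $s=N^{1/2+2\delta}$ and $h=(N^d/s)^{1/p}$. Since $p<4-2/d$, we can choose $\delta\in(0,1/4)$ so that $h\,s^{-(d-2)/2}N^{-1/2}\ge N^{2\delta}$.

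With probability tending to one, the set $\mathcal A=\{\alpha:|Y_\alpha|>h\}$ has size of order $s$. The expected number of pairs in $\mathcal A$ that share a coordinate is $O(s^2/N)=o(s)$. Keep the elements that share no coordinate with any other element of $\mathcal A$. Let $u^k$ be the normalized indicator of their $k$th coordinates.

Their first two coordinates select a square submatrix of the block $(1,2)$ of $M_{\mathbf W}(u)$, of size of order $s$. It is the sum of a diagonal matrix, with entries of modulus at least $cN^{2\delta}$, and a remainder. Given $\mathcal A$, the entries of the remainder are centered with variance at most $1/N$. Its squared Frobenius norm is thus $o_{\PP}(s)$, so it has $o_{\PP}(s)$ singular values above one. Weyl's inequality and interlacing give the claim. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The characteristic flow}

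Set
\[
\psi=\sqrt{L/N},\qquad\eta=\psi L^{1/4},\qquad t_*=1-\psi L^3,\qquad\eta_t=\eta+1-t .
\]
Fix $x\in I$ and put $z=x+\mathrm i\eta$, $g=(g_i(z))_{i\le d}$ and $y=\Im g$. By Assumption~\ref{as:bulk} and \eqref{dyson}, $y_i\asymp|g_i|\asymp1$. All constants below are uniform in $x$. Define
\[
z_i(t)=z+(1-t)(Sg)_i,\qquad Z_t=\sum_iz_i(t)P_i,\qquad \omega_i(t)=\Im z_i(t).
\]
Then $\omega_i(t)\asymp\eta_t$ and $\omega'=-Sy$.

Fix $t_0\in[0,1)$. For $t\in[t_0,1]$, let the entries of $\mathbf W_t$ be independent standard Brownian motions started from a given tensor $\mathbf W_{t_0}$. Write $M_t(u)=M_{\mathbf W_t}(u)$ and $Q^u=(M_t(u)-Z_t)^{-1}$. This matrix is complex symmetric, and $\|Q^u\|\lesssim\eta_t^{-1}$. We follow the quantities
\begin{gather*}
\Delta_i^u=\frac1N\Tr(P_iQ^u)-g_i,\qquad H_u(t)=-\frac1\pi\Im\Tr\log(M_t(u)-Z_t),\\
\Theta^+_{ij}=\frac1N\Tr(P_iQ^uP_jQ^v),\qquad\Theta^-_{ij}=\frac1N\Tr(P_iQ^uP_j\overline{Q^v}).
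\end{gather*}
The logarithm is the principal branch, and the matrices $\Theta^\pm$ are symmetric.

Their deterministic counterparts are as follows. Let $\Lambda^+=\diag(g_i^2/c_i)$ and $\Lambda^-=|\Lambda^+|$, and set
\[
\widehat\Theta^\pm=\sum_{k\ge0}t^k\Lambda^\pm(S^{uv}\Lambda^\pm)^k,\qquad
\widehat H(t)=-\frac N\pi\Im\Big(\sum_ic_i\log(-z_i(0))+\frac t2\,g^\top Sg\Big).
\]
If $t=0$ and $\mathbf W_0=0$, then $\Delta^u=0$, $\Theta^\pm=\widehat\Theta^\pm$ and $H_u=\widehat H$.

At $t=1$, the expression in parentheses has $z$-derivative $-\sum_ig_i$ by \eqref{dyson}. It equals $\log(-z)+o(1)$ as $z\to\mathrm i\infty$. Hence
\begin{equation}\label{Hend}
\widehat H(1)=-\frac N\pi\Im\int\log(\lambda-z)\,d\nu_N(\lambda).
\end{equation}

\begin{lemma}\label{lem:det}
The series $\widehat\Theta^\pm$ converge for $t\in[0,1]$. Each satisfies $\widehat\Theta'=\widehat\Theta S^{uv}\widehat\Theta$ and $|\widehat\Theta|\,\omega\le y$. There is $c_0>0$ such that, for $\|u-v\|\le c_0$,
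\[
\|\widehat\Theta^+\|\lesssim1,\qquad\Tr(S^{uv}\widehat\Theta^-)=\frac1{1-t+\vartheta_{uv}}+O(1),\qquad\vartheta_{uv}\asymp\eta+\|u-v\|^2 .
\]
\end{lemma}

\begin{proof}
The imaginary part of \eqref{dyson} reads
\begin{equation}\label{imdyson}
(\Lambda^-)^{-1}y=\eta\one+Sy .
\end{equation}
Thus $\Lambda^-Sy<y$, so $\Lambda^-S$ has spectral radius less than one. Both series are dominated entrywise by $((\Lambda^-)^{-1}-tS)^{-1}$, which maps $\omega$ to $y$ by \eqref{imdyson}. The differential equation follows from $\widehat\Theta^\pm=((\Lambda^\pm)^{-1}-tS^{uv})^{-1}$.

Next we bound $\widehat\Theta^+$. The parameters $((c_i),g,t)$ lie in a compact set on which $c_i>0$, $y>0$ and $\Lambda^-Sy\le y$. Suppose that $w=t\Lambda^+Sw$ with $w\ne0$ at some point of this set. Then $|w|\le\Lambda^-|Sw|\le\Lambda^-S|w|$. Pairing with the left Perron vector of $\Lambda^-S$ forces equality throughout. So $|w|>0$, and for each $i$ the numbers $w_j$, $j\ne i$, have the same argument. Since $d\ge3$, all $w_j$ have the same argument. Then $g_i^2>0$, which contradicts $y_i>0$. By compactness, $(I-t\Lambda^+S)^{-1}$ is bounded. The bound persists when $S$ is replaced by a nearby $S^{uv}$.

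Finally, $\Tr(S^{uv}\widehat\Theta^-)=\sum_k\mu_k/(1-t\mu_k)$, where the $\mu_k$ are the eigenvalues of $A=(\Lambda^-)^{1/2}S^{uv}(\Lambda^-)^{1/2}$. For small $c_0$, this matrix has the same signature as $S$. So $d-1$ eigenvalues are negative, and they contribute $O(1)$. The off-diagonal entries of $A$ are positive and of order one. Hence the entries of its unit Perron vector are also of order one. For $w=(\Lambda^-)^{-1/2}y$, equation \eqref{imdyson} gives
\[
w-Aw=(\Lambda^-)^{1/2}\big(\eta\one+(S-S^{uv})y\big).
\]
Pairing with the Perron vector shows that the top eigenvalue satisfies
\[
1-\mu_1\asymp\eta+\sum_{i\ne j}(1-S^{uv}_{ij})\asymp\eta+\|u-v\|^2 .
\]
Take $\vartheta_{uv}=1/\mu_1-1$.
\end{proof}

\subsection{Resolvent laws at exponentially many directions}

Define the martingales
\[
X_u(t)=-\frac1\pi\int_{t_0}^t\Tr\big(\Im Q^u\,dM_s(u)\big).
\]

\begin{proposition}\label{prop:flow}
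Let $\cU\subset\cS$ be a deterministic set of at most $e^{CNL}$ points. Suppose that, for all $u,v\in\cU$, the bounds
\begin{equation}\label{laws}
\|\Delta^u\|\lesssim\frac{\psi L}{\eta_t},\qquad\|\Theta^\pm-\widehat\Theta^\pm\|\lesssim\frac{\psi L^2}{\eta_t^2}
\end{equation}
hold at $t=t_0$. Then with probability at least $1-e^{-N}$, for all $u,v\in\cU$:
\begin{itemize}
\item[(i)] the bounds \eqref{laws} hold on $[t_0,t_*]$, with larger constants;
\item[(ii)] $\|\Delta^u\|\lesssim\psi\log L/\eta_t$ on $[t_*,1]$;
\item[(iii)] $H_u(t)-\widehat H(t)=H_u(t_0)-\widehat H(t_0)+X_u(t)+O(\sqrt{NL})$ on $[t_0,1]$.
\end{itemize}
\end{proposition}

\begin{proof}
Stop all processes when $\max_{u\in\cU}\|\Delta^u\|$ reaches one. The bounds on $\Delta^u$ in (i) and (ii) are $o(1)$. Once they are proved up to the stopping time, it follows that no stopping occurs.

The identity $Q^u(\Im Z_t)(Q^u)^*=\Im Q^u$ gives
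\[
\frac1N\sum_j\omega_j\|P_iQ^uP_j\|_F^2=y_i+\Im\Delta_i^u .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{ward}
|\Theta^\pm|\,\omega\le y+|\Delta^u|+|\Delta^v|,\qquad\|Q^u\|_F^2\lesssim N/\eta_t .
\end{equation}

\noindent\textbf{Step 1: Evolution equations.}
It\^o's formula reads $dQ=-Q\,dM\,Q+Q\,dM\,Q\,dM\,Q+Q\,dZ\,Q$. Let $\Theta^u$ denote $\Theta^+$ for the pair $(u,u)$, and let $\Theta$ be either of $\Theta^\pm$. By \eqref{cov1},
\begin{align*}
d\Delta^u&=\Theta^uS\Delta^u\,dt+dr_1,\\
d\Theta&=\Theta S^{uv}\Theta\,dt+O\big((\|\Delta^u\|+\|\Delta^v\|)\eta_t^{-2}\big)\,dt+dr_2 .
\end{align*}
The quadratic term in the second line is the cross-variation of the two resolvents. The next term collects their separate drifts. Each is a sum of terms $(S\Delta)_k$, or their conjugates, times a normalized trace of three resolvents. Such a trace is $O(\eta_t^{-2})$ by \eqref{ward}.

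For $k=1,2$, the process $r_k$ starts at zero and has two parts. One is a drift of rate $O(N^{-1}\eta_t^{-k-2})$, coming from the error in \eqref{cov1}. The other is a martingale. By \eqref{Ebounds} and \eqref{ward}, its quadratic variation has rate $O(N^{-2}\eta_t^{-2k-1})$, so it is $O(N^{-2}\eta_t^{-2k})$ at time $t$.

Apply (P4) at the dyadic values of $\eta_t$ and take a union bound over $\cU^2$. Since $(N\eta)^{-1}\le\psi$, with probability at least $1-e^{-N}$ we have
\begin{equation}\label{rbound}
\|r_k(t)\|\lesssim\psi\,\eta_t^{-k}\qquad\text{for all $u,v,t$ and $k=1,2$.}
\end{equation}
The rest of the proof is deterministic on this event.

\medskip\noindent\textbf{Step 2: One resolvent.}
Let $\widetilde\Delta=\Delta^u-r_1$ and $\mathcal E_1=\omega^\top|\widetilde\Delta|$. Using $\omega'=-Sy$ and \eqref{ward}, we have almost everywhere
\[
\mathcal E_1'\le-y^\top S|\widetilde\Delta|+(y+2|\Delta^u|)^\top S|\Delta^u|\le C\|r_1\|+C\|\Delta^u\|^2
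\lesssim\frac\psi{\eta_t}+\frac{(\mathcal E_1+\psi)^2}{\eta_t^2}.
\]
The terms linear in $\widetilde\Delta$ have canceled. On an interval $[s,s']$, put $A=\mathcal E_1(s)+\psi+\psi\log(\eta_s/\eta_{s'})$. As long as $\mathcal E_1\lesssim A$, the last term integrates to $O(A^2/\eta_{s'})$. A continuity argument therefore gives
\begin{equation}\label{boot}
A=o(\eta_{s'})\quad\Longrightarrow\quad\|\Delta^u\|\lesssim A/\eta_t\ \text{ on }[s,s'].
\end{equation}
On $[t_0,t_*]$ we have $A\lesssim\psi L$. This proves the first bound in (i).

\medskip\noindent\textbf{Step 3: Two resolvents.}
Let $R=\Theta-\widehat\Theta$ and $\mathcal E_2=\omega^\top|R-r_2|\,\omega$. We have
\[
\Theta S^{uv}\Theta-\widehat\Theta S^{uv}\widehat\Theta=RS^{uv}\Theta+\widehat\Theta S^{uv}R .
\]
By \eqref{ward} and Lemma~\ref{lem:det}, this contributes to $\mathcal E_2'$ at most
\[
\omega^\top|R|\,S\,(y+|\Delta^u|+|\Delta^v|)+y^\top S\,|R|\,\omega .
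\]
Differentiating the weights contributes $-\omega^\top|R-r_2|Sy-y^\top S|R-r_2|\,\omega$. The leading terms cancel again. Also $\eta_t\|R\|\lesssim1$, by \eqref{ward} and Lemma~\ref{lem:det}. Hence, on $[t_0,t_*]$,
\[
\mathcal E_2'\lesssim\eta_t\|r_2\|+\|\Delta^u\|+\|\Delta^v\|\lesssim\psi L/\eta_t .
\]
So $\mathcal E_2\lesssim\psi L^2$, which completes (i).

\medskip\noindent\textbf{Step 4: The smallest scales.}
By (i) and Lemma~\ref{lem:det}, $\int_{t_0}^{t_*}\|\Theta^u\|\,dt\lesssim1$. Gr\"onwall's inequality, applied to $\widetilde\Delta'=\Theta^uS(\widetilde\Delta+r_1)$, gives
\[
\|\widetilde\Delta(t_*)\|\lesssim\psi L+\psi/\eta_{t_*}.
\]
Thus $\mathcal E_1(t_*)\lesssim\psi$, which improves Step 2 by a factor $L$. Now apply \eqref{boot} on $[t_*,1]$. There $A\lesssim\psi\log L=o(\eta)$. This proves (ii).

\medskip\noindent\textbf{Step 5: The log-determinant.}
By It\^o's formula and \eqref{cov1},
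\[
d\Tr\log(M_t(u)-Z_t)=\Tr(Q^u\,dM_t(u))+\frac N2\big(g^\top Sg-(\Delta^u)^\top S\Delta^u\big)dt+O(\eta_t^{-2})\,dt .
\]
By (i) and (ii),
\[
\int_{t_0}^1\big(N\|\Delta^u\|^2+\eta_t^{-2}\big)dt\lesssim\frac{N\psi^2L^2}{\eta_{t_*}}+\frac{N\psi^2(\log L)^2}\eta+\frac1\eta\lesssim\sqrt{NL}.
\]
Taking imaginary parts proves (iii).
\end{proof}

\subsection{Reduction to the martingales}

Take $t_0=1-a$ and $\mathbf W_{t_0}=\sqrt{t_0}\,\mathbf Y$. Then $\mathbf W_1$ has the law of $\mathbf W$. We claim that, with probability tending to one, \eqref{laws} holds at $t_0$ and
\begin{equation}\label{init}
H_u(t_0)-\widehat H(t_0)=o(\sqrt NL),
\end{equation}
for all $u,v\in\cS$ and all $x$ in a fixed $N^{-1}$-net of $I$ of size $O(N)$. We include $x_0$ and the endpoints of $I$ in this net.

If $a=1$, all these errors vanish. If $a<1$, fix $u,v$ and apply Proposition~\ref{prop:flow} to the Gaussian flow started from zero at time $0$. At time $1-a$, its martingale has bounded quadratic variation. The quantities $\Delta^u$, $\Theta^\pm$ and $H_u/N$ are bounded at that time, so we may take expectations. For the tensor $\sqrt{t_0}\,\mathbf G$, the expected errors therefore satisfy \eqref{laws} and \eqref{init}, uniformly in $u,v,x$.

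Since $\omega_i(t_0)\gtrsim a$, the real and imaginary parts of $N\Delta^u$, $N\Theta^\pm$ and $H_u$ at time $t_0$ are regular functions of $(M_{\mathbf Y}(u),M_{\mathbf Y}(v))$; see \eqref{examples}. Theorem~\ref{thm:smooth} now proves the claim, because $L/\sqrt N\le\psi L$. From here on, we condition on a tensor $\mathbf Y$ for which the claim holds.

Next we remove the smoothing. With $s=(\lambda-x)/\eta$,
\[
-\frac1\pi\Im\log(\lambda-z)-\one_{\lambda\le x}=\frac s{\pi(1+s^2)}+O\Big(\frac1{1+s^2}\Big),\qquad\frac\eta{\lambda-z}=\frac{s+\mathrm i}{1+s^2}.
\]
So, for any probability measure, the smoothing error is at most $C\eta$ times the modulus of its Stieltjes transform at $z$. This modulus is bounded for $\nu_N$. By (ii) it is also bounded for the spectral measure of $M_1(u)$. Since $N\eta=\sqrt NL^{3/4}$, equations \eqref{Hend}, \eqref{init} and (iii) give
\begin{equation}\label{reduction}
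D_u(x)=X_u(1)+o(\sqrt NL),
\end{equation}
uniformly over $u\in\cU$ and $x$ in the net.

We let $\cU$ contain an $N^{-C}$-net of $\cS$, with $C$ large. When $\max|W_\alpha|\le N^d$, both $H_u(1)$ and $\Tr Q^u$ are Lipschitz in $u$ with polynomial constants. So \eqref{reduction} holds for every $u\in\cS$, with $X$ evaluated at a nearest net point. Eigenvalue counts are monotone in $x$, and $\nu_N$ has bounded density on $I$. Passing from the net to all of $I$ thus costs $O(1)$.

It remains to find the maximum of $\pm X_u(1)$ over $\cU$. Let $\kappa_t(u,v)=\frac d{dt}\langle X_u,X_v\rangle$. By \eqref{cov2},
\[
\kappa_t(u,v)=\pi^{-2}\,\Re\Tr\big(S^{uv}(\Theta^--\Theta^+)\big)+O(N^{-1}\eta_t^{-2}).
\]
On the event of Proposition~\ref{prop:flow}, \eqref{ward} gives $\kappa_t(u,u)\lesssim\eta_t^{-1}$ for all $t$. For $t\le t_*$ and $\|u-v\|\le c_0$, part (i) and Lemma~\ref{lem:det} give
\begin{equation}\label{bracket}
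\kappa_t(u,v)=\frac1{\pi^2(1-t+\vartheta_{uv})}+O(\epsilon_t),\qquad\epsilon_t=1+\frac{\psi L^2}{\eta_t^2},\qquad\int_{t_0}^{t_*}\epsilon_t\,dt\lesssim1 .
\end{equation}
Off that event, $\kappa_t$ is still bounded by a power of $N$. The exceptional event is therefore negligible in all expectations below. Put $A_N=\sqrt NL/(2\pi)$.

\subsection{The upper bound}

Let $\cU$ also contain an $N^{-1/4}$-net $\cU_0$ of $\cS$, with $\log|\cU_0|\le NL/4+O(N)$. By \eqref{bracket},
\[
\langle X_v\rangle(t_*)\le\frac L{2\pi^2}+O(1).
\]
For fixed $\varepsilon>0$, (P4) and a union bound give $\max_{v\in\cU_0}|X_v(t_*)|\le(1+\varepsilon)A_N$, outside an event of probability $O(e^{-N})$.

For $u\in\cU$, let $v$ be a nearest point of $\cU_0$. Then $\vartheta_{uv}$, $\vartheta_{uu}$ and $\vartheta_{vv}$ are all $O(\eta)$. So \eqref{bracket} gives $\langle X_u-X_v\rangle(t_*)\lesssim1$. Also $\langle X_u\rangle(1)-\langle X_u\rangle(t_*)\lesssim\log L$. By (P4) and a union bound over $\cU$,
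\[
|X_u(1)-X_v(t_*)|\lesssim\sqrt{NL\log L}=o(A_N).
\]
Hence, for every fixed $\varepsilon>0$,
\begin{equation}\label{upper}
\PP\Big(\max_{u\in\cU}|X_u(1)|>(1+\varepsilon)A_N\Big)\lesssim e^{-N}.
\end{equation}
A union bound over the net of $I$ gives the upper bound for all three quantities in the theorem.

\subsection{The lower bound}

Take $x=x_0$. Fix a large integer $m$ and put $\rho=N^{-1/(4m)}$.

\medskip\noindent\textbf{Step 1: A tree of directions.}
Choose any root in $\cS$. For $1\le k\le m-2$, give each node of level $k-1$ exactly $b$ children. Choose them within distance $c_0\rho^{k-1}/4$ of the parent and at mutual distance at least $\rho^kL$. Since $\cS$ has dimension $N-d$, a volume bound allows
\[
b=\big\lfloor(c/(\rho L))^{N-d}\big\rfloor,\qquad\log b=(1+o(1))\frac{NL}{4m}.
\]
Let $\mathcal T$ be the set of leaves, and include it in $\cU$. It has at most $e^{NL}$ points and diameter at most $c_0$. Leaves with different ancestors at level $k$ are at distance at least $\rho^kL/2$.

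Let $J_k=\{t:\rho^{2k+2}<1-t\le\rho^{2k}\}$ for $1\le k\le m-2$. For large $N$, the union of these windows is an interval $[s_0,s_1)\subset[t_0,t_*]$. Let $(\xi_u(t))_{u\in\mathcal T}$ be an independent Gaussian martingale, started from zero at $s_0$, with covariation rate
\[
\widehat\kappa_t(u,v)=\frac{\one\{u,v\text{ have the same ancestor at level }k\}}{\pi^2(1-t)},\qquad t\in J_k .
\]
Its terminal value is a sum of independent centered Gaussians along the path to $u$, each of variance $L/(2m\pi^2)$. Choosing the best child at each level gives
\begin{equation}\label{tree}
\E\max_{u\in\mathcal T}\xi_u(s_1)\ge(1-o(1))(m-2)\sqrt{\frac{2L\log b}{2m\pi^2}}=\Big(1-\frac2m-o(1)\Big)A_N .
\end{equation}

\noindent\textbf{Step 2: Comparison.}
If $t\in J_k$ and $u,v$ have different ancestors at level $k$, then $\vartheta_{uv}\gtrsim L^2(1-t)$. Also $0<\vartheta_{uu}\lesssim\eta$. So \eqref{bracket} gives, for all $u,v\in\mathcal T$,
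\begin{equation}\label{onesided}
\kappa_t(u,u)\ge\widehat\kappa_t(u,u)-\epsilon'_t,\qquad\kappa_t(u,v)\le\widehat\kappa_t(u,v)+\epsilon'_t .
\end{equation}
Here $\epsilon'_t=C\epsilon_t+CL^{-2}(1-t)^{-1}$, which has bounded integral over $[s_0,s_1]$.

Let $\theta=\sqrt{NL}$, and for $h\in\mathbb R^{\mathcal T}$ define
\[
\Psi(h)=\theta^{-1}\log\sum_{u\in\mathcal T}e^{\theta h_u},\qquad\Psi_t(h)=\E\Psi\big(h+\xi(s_1)-\xi(t)\big).
\]
Then $0\le\Psi(h)-\max_uh_u\le\sqrt{NL}$. The Hessian of $\Psi_t$ has nonnegative diagonal entries and nonpositive off-diagonal entries. Their absolute values sum to at most $2\theta$. Put $\widetilde X(t)=X(t)-X(s_0)$. It\^o's formula and \eqref{onesided} give
\[
\E\Psi(\widetilde X(s_1))-\E\Psi(\xi(s_1))=\frac12\E\int_{s_0}^{s_1}\sum_{u,v}\partial_{uv}\Psi_t(\widetilde X(t))\,(\kappa_t-\widehat\kappa_t)(u,v)\,dt\ge-C\sqrt{NL}.
\]
So the lower bound \eqref{tree} also holds for $\E\max_{u\in\mathcal T}\widetilde X_u(s_1)$.

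\medskip\noindent\textbf{Step 3: Conclusion.}
Since $\kappa_t(u,u)\lesssim\eta_t^{-1}$, the quadratic variation of $X_u$ outside $[s_0,s_1]$ is $O(L/m)$. By (P4), the expected maximum over $\mathcal T$ of the modulus of this part is $O(m^{-1/2}A_N)$. The constant does not depend on $m$. Thus $\zeta=\max_{u\in\cU}X_u(1)/A_N$ satisfies
\[
\E\zeta\ge1-Cm^{-1/2}-o(1).
\]
By \eqref{upper}, $\E(\zeta-1)_+\to0$. Hence $\E(1-\zeta)_+\le Cm^{-1/2}+o(1)$. Markov's inequality and \eqref{reduction} now give, for every $\varepsilon>0$,
\[
\limsup_{N\to\infty}\PP\Big(\sup_{u\in\cS}D_u(x_0)<(1-\varepsilon)A_N\Big)\le\frac C{\varepsilon\sqrt m}.
\]
The left side does not depend on $m$, so it is zero. The same argument applies to $-X$, which has the same covariations, and gives the bound for $\inf_uD_u(x_0)$. Together with the upper bound, this proves Theorem~\ref{thm:main}. \qed

\end{document}
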